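# A Uniform Analysis of Bid-Price Controls for Network Revenue Management

Claude

*Autonomous unpublished manuscript*

Talluri and van Ryzin (1998) proved that, for bounded fares, fixed bid prices earn a fraction $1-O(\theta^{-1/2})$ of the optimal revenue when demand and capacity on a given network are scaled by $\theta$. We study bid prices that may depend on time and on the vector of remaining capacities. Requests are independent across periods, with known distributions and finite mean fares. We prove that if each itinerary uses at most $L$ legs and each leg can hold any $B\ge2$ requests, then some additive bid-price control earns a fraction $1-c\sqrt L(\log B)^2/B$ of the optimal dynamic programming revenue. The constant $c$ is absolute: the bound does not involve the number of legs or itineraries, the horizon, or the fare distributions. For $2\le L\le B$, we construct networks on which every bid-price control loses a fraction of order $\sqrt L/B$, so only the logarithmic factor and the constant can be improved in this range. The control is defined by a dynamic program, and we do not give an efficient way to compute it.

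(*Bid Prices*; *Network Revenue Management*; *Dynamic Programming*; *Worst-Case Analysis*; *Discrepancy*)

## Introduction and Overview

A bid-price control posts one price for each leg of a network. It sells an itinerary when the fare covers the prices of the legs used. An optimal policy may need a separate threshold for every itinerary, and these thresholds need not be additive. How much revenue is lost by insisting on the additive form?

Talluri and van Ryzin (1998) showed that the loss can be positive. Their main theorem bounds it by a fraction $O(\theta^{-1/2})$ when a fixed problem is scaled by $\theta$. The hidden constant depends on the network and on an upper bound for the fares. Later work has either improved the rate for special classes of demand, with constants that depend on the instance, or made the bound uniform over instances at a square-root rate.

In this paper we obtain the faster rate and the uniformity together. Suppose that requests are independent over time and fares have finite means. Let itineraries have at most $L$ legs, and let no request use more than a fraction $1/B\le 1/2$ of any leg. We show in Theorem 1 that some bid-price control earns at least the fraction

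$$1-c\,\frac{\sqrt L\,(\log B)^2}{B}$$

of the optimal expected revenue, where $c$ is an absolute constant. Demand may change arbitrarily from period to period, and fare distributions may have atoms, gaps and unbounded support. There is no nondegeneracy condition, and the network may be arbitrarily large compared with $B$. In the scaling of Talluri and van Ryzin, the guarantee is $1-O((\log\theta)^2/\theta)$. For $2\le L\le B$, the factor $\sqrt L/B$ is necessary.

Our prices are posted before the current request is seen, but they are revised as sales occur. As noted below, no fixed prices can satisfy such a bound. The theorem measures the cost of additivity; it does not reduce the cost of solving the dynamic program.

### Related Literature

For finitely many fare classes, Reiman and Wang (2008) reduced the revenue loss to $o(\sqrt\theta)$. Jasin and Kumar (2012) obtained bounded loss under nondegeneracy, a condition removed by Bumpensanti and Wang (2020) and Vera and Banerjee (2021). These policies are based on primal allocations. Jasin and Kumar (2013) showed that re-solving the deterministic linear program does not give the same improvement for its bid prices.

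For continuous fares and stationary demand, Li and Ye (2022) and Bray (2025) obtained nearly logarithmic and logarithmic loss under regularity conditions on the fluid problem. Jiang et al. (2022) obtained $O(\log^2\theta)$ loss without nondegeneracy when fare densities are bounded below on intervals. Chen and Wang (2025) obtained that order for re-solved dual prices under related conditions. Where they apply, these results give simpler policies than ours and rates in $\theta$ that are as good or better. Their constants depend on the network and the distributions.

All of these papers compare a policy with a fluid or hindsight bound, and such a comparison cannot prove our theorem. Even on one leg, the gap to hindsight can grow like a power of $\theta$ arbitrarily close to $1/2$ (Besbes et al. 2022). In the worst case it is a fraction of order $B^{-1/2}$ (Hajiaghayi et al. 2007, Alaei 2014).

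The closest uniform guarantees have the form $1-O(\sqrt{\log(LB)/B})$. They follow from the single-leg argument of Hajiaghayi et al. (2007) and a union bound; see Bai et al. (2023) for a network bound of this kind. A fixed price on one leg can lose a fraction of order $\sqrt{\log B/B}$ against hindsight (Ghosh and Kleinberg 2016, Jiang et al. 2023). By Alaei's bound, it then loses the same order against the optimal policy. We know of no earlier uniform guarantee for bid prices on general networks that beats the square-root rate.

Direct comparisons with the optimal policy have also been made. Akan and Ata (2009) and Ata and Akan (2015) construct near-optimal bid prices from martingale shadow prices. For prices set before demand is seen, the latter paper bounds the gap in terms of the variation of demand. Wang and Wang (2022) and Arlotto et al. (2026) obtain constant gaps to the dynamic program in pricing and selection models.

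Our proof borrows from online discrepancy theory (Alweiss et al. 2021). Liu et al. (2021) control rounding error by starting from a Gaussian offset and preserving its distribution. They also treat unresolved decisions in further rounds, each with a fresh offset. We use both ideas. Offsets with bounded support appear in Altschuler and Tikhomirov (2026). In those papers, each decision is chosen freely after its vector is seen. Here one price vector must decide every possible request in advance, and the exchange argument of §4.2 is designed for this restriction.

### Organization of the Paper

Section 1 gives the model, and §2 describes the best bid-price control. In §3 we construct networks on which all bid prices lose revenue. Section 4 proves the main theorem. In §5 we treat long itineraries and determine the worst-case loss up to logarithmic factors. Section 6 concludes.

## 1. Formulation

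We use the model of Talluri and van Ryzin (1998), without their continuity and boundedness assumptions. Components of vectors carry superscripts, and time runs backwards from $k$ to $1$. We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the vector of ones, and $1\{\cdot\}$ for an indicator. Vector inequalities are componentwise, and $\log$ is the natural logarithm.

There are $m$ legs and $n$ itineraries. Itinerary $j$ uses $a_{ij}\ge0$ units of leg $i$. The columns $A^j$ of $A=[a_{ij}]$ are nonzero. The *legs of* a vector $a\ge0$ are the indices $i$ with $a^i>0$.

The request in period $t$ is a random pair $(r_t,a_t)$, where $r_t\ge0$ is the fare and $a_t$ is a column of $A$. The pair $(0,0)$ means that no request arrives. Requests in different periods are independent, their distributions are known, and $Er_t<\infty$. We omit the subscript $t$ when only one period is involved.

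Each request must be accepted or rejected at once, and no leg may be oversold. The optimal expected revenue with capacity $x\ge 0$ satisfies $J_0=0$ and

$$J_t(x)=J_{t-1}(x)+E\Big[1\{a\le x\}\big(r-J_{t-1}(x)+J_{t-1}(x-a)\big)^+\Big]. \tag{1}$$

**Definition 1.** *A bid-price control is a collection of vectors $\mu_t(x)\in\mathbb R^m_+$. In period $t$, with remaining capacity $x$, it accepts $(r,a)$ if and only if $a\le x$ and $r\ge\mu_t(x)\cdot a$.*

For zero-one matrices, this is the definition of Talluri and van Ryzin with nonnegative prices. A group request pays the same price for each seat on a leg, as in their heuristic. Let $J^{BP}_k(x)$ be the supremum of the expected revenue over all bid-price controls.

**Definition 2.** *A problem with initial capacity $x$, all of whose components are positive, is an $(L,B)$-problem if every itinerary has at most $L$ legs and $a_{ij}\le x^i/B$ for all $i$ and $j$.*

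For single-seat requests, the second condition says that every leg has at least $B$ seats. Changing the unit in which a leg is measured affects neither this definition nor the values $J_k$ and $J_k^{BP}$.

## 2. Structure of the Best Bid-Price Control

Write $b_\mu(r,a)=1\{r\ge\mu\cdot a\}$. Only finitely many states can be reached from a given one, so backward induction gives $J^{BP}_0=0$ and

$$J^{BP}_t(x)=J^{BP}_{t-1}(x)+\sup_{\mu\ge0}E\Big[1\{a\le x\}\,b_\mu\big(r-J^{BP}_{t-1}(x)+J^{BP}_{t-1}(x-a)\big)\Big]. \tag{2}$$

It is convenient to allow mixtures and limits of the rules $b_\mu$. Fix a period, and let $\nu$ be the distribution of $(r,a)$ weighted by $r+\|a\|$. This is a finite measure. Let $\mathcal P$ be the closed convex hull of $\{b_\mu:\mu\ge0\}$ in $L^2(\nu)$. We call its elements *price rules* and take them to have values in $[0,1]$. The set $\mathcal P$ is weakly compact, and it has two further properties.

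First, $b\mapsto E[b\,\psi(r,a)]$ is a continuous linear functional whenever $|\psi|$ is at most a multiple of $r+\|a\|$. Since $a$ takes finitely many values, this applies to (2). Thus the supremum in (2) is unchanged if it is taken over all of $\mathcal P$.

Second, a price rule remains a price rule when a set $S$ of legs is closed. Let $\chi(a)$ indicate that $a$ has no leg in $S$. Raising the prices on $S$ to infinity shows that $\chi b_\mu\in\mathcal P$. By linearity and continuity, $\chi b\in\mathcal P$ for every $b\in\mathcal P$. In particular, $0\in\mathcal P$.

We compare price rules with more general decisions. Let $\tau$ be uniform on $[0,1]$ and independent of the request. A *plan* is a measurable function $q(r,a,\tau)$ with values in $[0,1]$. One may think of the request as cut into slices indexed by $\tau$. For example, the plan $1\{\tau<u\}$ sells a fraction $u$ of the request. Every price rule is a plan that ignores $\tau$.

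The next lemma is a one-period form of the Lagrangian argument in §4.1 of Talluri and van Ryzin (1998).

**Lemma 1.** *For every plan $q$ there is a price rule $b$ with $E[ab]\le E[aq]$ and $E[rb]\ge E[rq]$.*

**Proof.** Consider the set of pairs $(y,\rho)$ such that $y\ge E[ab]$ and $\rho\le E[rb]$ for some $b\in\mathcal P$. It is convex, and it is closed by weak compactness. Suppose it does not contain $(E[aq],E[rq])$. Separation then gives $\lambda\ge0$ and $\lambda_0\ge0$ such that

$$E[(\lambda_0r-\lambda\cdot a)q]>E[(\lambda_0r-\lambda\cdot a)b]\qquad\text{for all }b\in\mathcal P.$$

Taking $b=0$ shows that $\lambda_0>0$. But $b_{\lambda/\lambda_0}$ maximizes the integrand pointwise, a contradiction. □

## 3. Nonoptimality of Bid-Price Controls at Large Capacities

In the two-leg example of Talluri and van Ryzin, any prices that admit a through request also admit an unwanted local request. We repeat this conflict in orthogonal directions, so that the errors cannot cancel. The use of a Hadamard matrix for this purpose is standard in discrepancy theory (see Spencer 1985).

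### 3.1. A Family of Counterexamples

Let $L\ge2$ and $B\ge1$ be integers, and let $d$ be the largest power of two with $d\le\min\{L/2,B\}$. Then $d>\min\{L,B\}/4$. Let $H$ be a $d\times d$ matrix with entries $\pm1$ and orthogonal rows.

The network has $2d$ legs, labeled $(i,+1)$ and $(i,-1)$ for $1\le i\le d$. Each has $B$ seats. The *through* itinerary uses one seat on every leg. For each row $p$ of $H$, there are two *half* itineraries,

$$S_p^+=\{(i,H_{pi}):1\le i\le d\},\qquad S_p^-=\{(i,-H_{pi}):1\le i\le d\},$$

which partition the legs. The horizon is $k=B+d$. Table 1 gives the demand, with $\beta=1/(2\sqrt d)$.

**Table 1. Problem Data for the Counterexample**

| Time | Itinerary | Fare | Probability |
|---|---|---|---|
| $B+p$, for $1\le p\le d$ | Through | $2+\beta$ | $1/3$ |
| | $S_p^+$ | $1+\beta$ | $1/3$ |
| | $S_p^-$ | $1+\beta$ | $1/3$ |
| $B,\dots,1$ | Through | $2$ | $1$ |

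### 3.2. The Revenue Loss

**Proposition 1.** *For all integers $L\ge2$ and $B\ge1$, there is an $(L,B)$-problem with single-seat requests and bounded fares for which*

$$\frac{J_k^{BP}(x)}{J_k(x)}\le1-\frac{\sqrt{\min\{L,B\}}}{26B}.$$

*The fares can be taken to have continuous distributions.*

**Proof.** Use the problem in Table 1. During the first $d$ periods every request fits, because $d\le B$. Suppose a control accepts $N_1$ through requests and $N_2$ half requests in these periods. Put $\xi_p=\pm1$ if it sells $S_p^\pm$, and $\xi_p=0$ otherwise. The number of seats sold on leg $(i,\pm1)$ is

$$N_1+\tfrac12N_2\pm\tfrac12\sum_p\xi_pH_{pi}.$$

By orthogonality, $\sum_i(\sum_p\xi_pH_{pi})^2=dN_2$. Hence some leg has sold at least $N_1+\frac12N_2+\frac12\sqrt{N_2}$ seats. This leg limits sales in the last $B$ periods. Since $\sqrt{N_2}\ge N_2/\sqrt d=2\beta N_2$, total revenue is at most

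$$(2+\beta)N_1+(1+\beta)N_2+2\Big(B-N_1-\tfrac12N_2-\tfrac12\sqrt{N_2}\Big)\le2B+\beta(N_1-N_2).$$

If the bid prices at time $B+p$ admit the through request, their sum is at most $2+\beta$. One of $S_p^+$ and $S_p^-$ then costs at most $1+\beta/2$ and is also admitted. The three requests are equally likely, so $EN_2\ge EN_1$. Therefore $J_k^{BP}(x)\le2B$.

The policy that accepts exactly the through requests that fit earns $2B+\beta d/3=2B+\sqrt d/6$. The relative loss is thus at least

$$\frac{\sqrt d}{12B+\sqrt d}\ge\frac{\sqrt d}{13B}>\frac{\sqrt{\min\{L,B\}}}{26B}.$$

To obtain continuous fares, subtract from each fare an independent uniform variable on $[0,\alpha]$, where $\alpha\le\beta/2$. Prices that admit the through request with positive probability still admit one half request surely, so $J_k^{BP}(x)\le2B$. The comparison policy loses at most $\alpha B$. The strict inequality above allows $\alpha$ to be chosen small enough. □

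## 4. A Uniform Analysis of Bid-Price Controls

Lemma 1 replaces any decision by a price rule without increasing mean consumption. It does not control the distribution of consumption, and the resulting errors can accumulate like a random walk.

To avoid this, we add a random offset to the capacity and let the decision depend on the offset. One offset allows three quarters of a plan to be replaced by a price rule, without making the distribution of remaining capacity worse. Further offsets deal with the remaining quarter. The same offset distribution serves in every period, so its cost is paid only once.

In §§4.1–4.3, every column of $A$ has at most $L$ nonzero entries, and units are chosen so that

$$\|A^j\|\le1\qquad\text{for all }j. \tag{3}$$

### 4.1. A Random Capacity Offset

Fix $0<\eta\le1/10$, and set

$$\Lambda=4\log(6L/\eta),\qquad\sigma^2=200\Lambda,\qquad h=20\Lambda+2,\qquad\delta=\eta^2/(5L).$$

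Let $Q=[-h,h]^m$. The offset $Z$ has density $\kappa$, proportional to $\exp(-\|z\|^2/(2\sigma^2))$ on $Q$ and zero elsewhere. It is independent of $(r,a,\tau)$. In this subsection and the next, $E_Z$ averages over $Z$, while $E$ averages over $(r,a,\tau)$.

Call a point $z$ *central for $a$* if $|a\cdot z|\le20\Lambda$ and $|z^i|\le20\Lambda$ for every leg $i$ of $a$. Define

$$W(z,a)=2e^{|a\cdot z|/\sigma^2}\,1\{z\text{ is not central for }a\}.$$

We need two more functions, whose dependence on $(a,\tau)$ is suppressed. For $\zeta\in Q$, let

$$\ell(\zeta)=\kappa(\zeta+\tau a)/\kappa(\zeta).$$

For $z\in Q$, let $w(z)$ be the point of $[3/4,1]$ nearest to $\frac78\kappa(z-\tau a)/\kappa(z)$. Outside $Q$, put $w(z)=1$.

**Lemma 2.** *Fix $a\in\{0,A^1,\dots,A^n\}$ and $\tau\in[0,1]$.*

*(a) Let $\zeta\in Q$ and $\|\zeta-z\|\le1$. If $z$ is central for $a$, then $\ell(\zeta)\ge7/8$ and $\ell(\zeta)w(\zeta+\tau a)=7/8$. Otherwise, $\max\{1,\ell(\zeta)\}\le W(z,a)$.*

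*(b) $E_ZW(Z,a)\le\delta$, and $P(|Z^i|>20\Lambda)\le\delta$ for every $i$.*

*(c) $|E_Zw(Z)-7/8|\le\delta$.*

**Proof.** (a) If $\zeta+\tau a\in Q$, then

$$\log\ell(\zeta)=-\big(\tau a\cdot\zeta+\tfrac12\tau^2\|a\|^2\big)/\sigma^2.$$

Otherwise $\ell(\zeta)=0$. In both cases $\ell(\zeta)\le e^{(|a\cdot z|+1)/\sigma^2}$, which gives the last assertion.

Now let $z$ be central. On each leg of $a$ we have $|\zeta^i+\tau a^i|\le20\Lambda+2$, and the other coordinates are unchanged. Hence $\zeta+\tau a\in Q$, and

$$|\log\ell(\zeta)|\le\frac{20\Lambda+3/2}{200\Lambda}\le\frac18.$$

It follows that $7/8\le\ell(\zeta)\le7/6$. Thus $\frac78/\ell(\zeta)$ lies in $[3/4,1]$ and equals $w(\zeta+\tau a)$.

(b) The coordinates of $Z$ are independent normal variables conditioned on $[-h,h]$. Conditioning removes the largest values of the hyperbolic cosine, so

$$E_Ze^{\lambda Z^i}=E_Z\cosh(\lambda Z^i)\le e^{\lambda^2\sigma^2/2}.$$

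For $\|v\|\le1$, Chernoff's bound then gives $P(|v\cdot Z|>20\Lambda)\le2e^{-\Lambda}\le\delta$. This proves the second assertion. It also shows that $Z$ fails to be central with probability at most $2(L+1)e^{-\Lambda}\le4Le^{-\Lambda}$.

Moreover, $E_Ze^{2|a\cdot Z|/\sigma^2}\le2e^{2/\sigma^2}\le9/4$. By the Cauchy–Schwarz inequality,

$$E_ZW(Z,a)\le6\sqrt L\,e^{-\Lambda/2}=\frac{\eta^2}{6L^{3/2}}\le\delta.$$

(c) Let $D$ be the set of central points in $Q$. By (b), $P(Z\notin D)\le\delta$. For $\zeta\in D$, part (a) with $z=\zeta$ gives $\kappa(\zeta+\tau a)w(\zeta+\tau a)=\frac78\kappa(\zeta)$. Integrating over $D$ yields $E_Zw(Z)\ge\frac78-\delta$.

For $z\in D$, the point $\zeta=z-\tau a$ lies in $Q$, so (a) gives $\kappa(z)w(z)=\frac78\kappa(z-\tau a)$. Integrating over $D$, and using $w\le1$ elsewhere, yields $E_Zw(Z)\le\frac78+\delta$. □

### 4.2. Exchanging a Plan for Price Rules

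When a request $a$ is sold at offset $z$, its slice $\tau$ is consumed at the point $\zeta=z-\tau a$. The next lemma changes a plan without increasing the consumption of any leg at any such point.

**Lemma 3.** *Let $q$ be a plan and let $b$ be given by Lemma 1. Put $\rho=E[rq]$ and $\Delta=E[rb]-\rho\ge0$. There are price rules $b_z$ and plans $q_z\le q+b$, jointly measurable in $z\in\mathbb R^m$ and their arguments, such that*

$$p_z=(1-\eta)\big(\tfrac34b_z+\tfrac14q_z\big)$$

*satisfies*

$$E\big[a\,\kappa(\zeta+\tau a)\,p_{\zeta+\tau a}(r,a,\tau)\big]\le E\big[a\,\kappa(\zeta+\tau a)\,q(r,a,\tau)\big]\qquad\text{for all }\zeta\in\mathbb R^m, \tag{4}$$

$$E_ZE[rp_Z]\ge\rho+\tfrac78\Delta-3\eta(2\rho+\Delta). \tag{5}$$

**Proof.** For each leg $i$, define

$$\varphi^i(z)=E[a^i(q+b)W(z,a)].$$

Call leg $i$ *open at $z$* if $|z^i|\le20\Lambda$ and $\varphi^i(z)\le\frac\eta2E[a^iq]$. Let $\chi_z(a)$ indicate that all legs of $a$ are open at $z$. Set

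$$b_z=\chi_zb,\qquad q_z=\chi_z\big(q+(4w(z)-3)(b-q)\big).$$

These functions are jointly measurable. The rule $b_z$ comes from $b$ by closing legs, so it is a price rule. Since $4w-3\in[0,1]$, the function $q_z$ is a plan and $q_z\le q+b$. We have

$$p_z=(1-\eta)\chi_z\big(q+w(z)(b-q)\big). \tag{6}$$

*Proof of (4).* Fix $\zeta$ and a leg $i$. We may assume that component $i$ of the left side is positive. Then there are values $a'$ and $\tau'$ such that $i$ is a leg of $a'$, the point $z=\zeta+\tau'a'$ lies in $Q$, and all legs of $a'$ are open at $z$.

Fix this $z$. Leg $i$ is open at $z$, and $\|\zeta-z\|\le1$. Also $\zeta\in Q$, because $\zeta$ differs from $z$ only on the legs of $a'$, where the coordinates of $z$ are at most $20\Lambda$ in absolute value.

Let $M$ be the event that $z$ is not central for the random vector $a$. Write $\ell=\ell(\zeta)$ and $w=w(\zeta+\tau a)$. Lemma 2(a) and $E[a^i(b-q)]\le0$ give

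$$\begin{aligned}E[a^i\ell w(b-q)]&=\tfrac78E[a^i(b-q)]+E\big[a^i(\ell w-\tfrac78)(b-q)1\{M\}\big]\\&\le E\big[a^i(\ell b+q)1\{M\}\big]\le\varphi^i(z).\end{aligned}$$

Lemma 2(a) and the openness of leg $i$ also give

$$E[a^i\ell q]\ge\tfrac78\big(E[a^iq]-\varphi^i(z)\big)\ge\tfrac12E[a^iq].$$

Hence $\varphi^i(z)\le\eta E[a^i\ell q]$. The last factor in (6) is nonnegative, so dropping the indicator $\chi$ gives an upper bound. Component $i$ of the left side of (4) is therefore at most

$$(1-\eta)\kappa(\zeta)\big(E[a^i\ell q]+\varphi^i(z)\big)\le(1-\eta^2)\kappa(\zeta)E[a^i\ell q].$$

Component $i$ of the right side is $\kappa(\zeta)E[a^i\ell q]$, which proves (4).

*Proof of (5).* By Lemma 2(b) and the choice of $b$, we have $E_Z\varphi^i(Z)\le2\delta E[a^iq]$. If $E[a^iq]=0$, then $\varphi^i$ vanishes identically. Otherwise we apply Markov's inequality. In either case, leg $i$ fails to be open at $Z$ with probability at most

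$$\delta+4\delta/\eta\le\eta/L.$$

Thus $P(\chi_Z(a)=0)\le\eta$ for each fixed $a$.

Since $0\le q+w(z)(b-q)\le q+b$, equation (6) gives

$$p_z\ge q+w(z)(b-q)-(\eta+1-\chi_z)(q+b).$$

Average over $Z$, and use Lemma 2(c) with $\delta\le\eta$. For every $(r,a,\tau)$ we obtain

$$E_Zp_Z\ge q+\tfrac78(b-q)-3\eta(q+b).$$

Multiplying by $r$ and taking expectations proves (5). □

We next express this exchange in terms of value functions. For a bounded Borel function $g$ on $\mathbb R^m$, define

$$Kg(x)=E_Zg(x+Z),\qquad\Psi g(x)=\sup_{b\in\mathcal P}E\big[b\,(r-g(x)+g(x-a))\big].$$

The function $\Psi g$ is bounded and nonnegative. It is Borel, being a Lipschitz function of the $n$ differences $g(x)-g(x-A^j)$. A supremum of averages is at most the average of the suprema. Hence, for any random vector $Y$,

$$\bar g(x)=E_Yg(x+Y)\quad\text{implies}\quad\Psi\bar g(x)\le E_Y\Psi g(x+Y). \tag{7}$$

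Let $\mathcal G$ be the class of bounded, nondecreasing, continuously differentiable functions on $\mathbb R^m$ with bounded gradient. Concavity is not required. The operator $K$ maps $\mathcal G$ into itself and commutes with differentiation. For $g\in\mathcal G$, define the *net gain* of a plan by

$$\Gamma(g,x,q)=E\big[q\,(r-a\cdot\nabla g(x-\tau a))\big].$$

This is linear in $q$. Integrating over $\tau$ shows that

$$\Gamma(g,x,b)\le\Psi g(x)\qquad\text{for every }b\in\mathcal P. \tag{8}$$

**Lemma 4.** *For every $g\in\mathcal G$, integer $N\ge0$, point $x\in\mathbb R^m$ and plan $q$,*

$$\Gamma(K^Ng,x,q)\le K^N\Psi g(x)+\gamma_NE[rq],\qquad\text{where }\gamma_N=2^{-N}+12\eta.$$

**Proof.** We use induction on $N$. For $N=0$, the claim follows from $\nabla g\ge0$ and $\Psi g\ge0$.

Assume the claim for $N$, and put $G=K^Ng$. Given $q$, take $b_z$, $q_z$, $p_z$, $\rho$ and $\Delta$ from Lemma 3. Fubini's theorem and the substitution $\zeta=z-\tau a$ give

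$$E_Z\Gamma(G,x+Z,p_Z)=E_ZE[rp_Z]-\int\nabla G(x+\zeta)\cdot E\big[a\,\kappa(\zeta+\tau a)\,p_{\zeta+\tau a}\big]\,d\zeta,$$

$$\Gamma(KG,x,q)=\rho-\int\nabla G(x+\zeta)\cdot E\big[a\,\kappa(\zeta+\tau a)\,q\big]\,d\zeta.$$

Because $\nabla G\ge0$, inequalities (4) and (5) imply

$$\Gamma(KG,x,q)\le E_Z\Gamma(G,x+Z,p_Z)-\tfrac78\Delta+3\eta(2\rho+\Delta). \tag{9}$$

For each $z$, inequalities (7) and (8) give

$$\Gamma(G,x+z,b_z)\le K^N\Psi g(x+z).$$

The induction hypothesis and $q_z\le q+b$ give

$$\Gamma(G,x+z,q_z)\le K^N\Psi g(x+z)+\gamma_N(2\rho+\Delta).$$

Both upper bounds are nonnegative, so

$$\Gamma(G,x+z,p_z)\le K^N\Psi g(x+z)+\tfrac14\gamma_N(2\rho+\Delta).$$

Substituting in (9), we find

$$\Gamma(K^{N+1}g,x,q)\le K^{N+1}\Psi g(x)+\big(\tfrac12\gamma_N+6\eta\big)\rho+\big(\tfrac14\gamma_N+3\eta-\tfrac78\big)\Delta.$$

The coefficient of $\rho$ equals $\gamma_{N+1}$. The coefficient of $\Delta$ is at most $\frac14+6\eta-\frac78<0$. Since $\Delta\ge0$, the induction is complete. □

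### 4.3. Bid Prices with Extra Capacity

We now apply Lemma 4 in every period.

**Proposition 2.** *Suppose each itinerary has at most $L$ legs and (3) holds. Let $0<\gamma\le1/2$ and $0<\lambda\le1$, and put*

$$s=164\,\lceil\log_2(2/\gamma)\rceil\,\log(144L/\gamma).$$

*Then for every horizon $k$, every $x\ge0$ and every $x'\ge\lambda x+s\mathbf 1$,*

$$J_k^{BP}(x')\ge(1-\gamma)\lambda J_k(x).$$

**Proof.** Take $\eta=\gamma/24$ and $N=\lceil\log_2(2/\gamma)\rceil$. Then $\gamma_N\le\gamma$ and $2Nh+2\le41N\Lambda=s$.

Let $\Psi_t$ denote $\Psi$ for the request distribution of period $t$. Define functions on $\mathbb R^m$ by $f_0=0$ and

$$f_t(y)=1\{y\ge\mathbf 1\}\big(f_{t-1}(y)+\Psi_tf_{t-1}(y)\big). \tag{10}$$

The expression in parentheses equals

$$\sup_{\mu\ge0}E\big[b_\mu\,(r+f_{t-1}(y-a))+(1-b_\mu)f_{t-1}(y)\big].$$

By induction, each $f_t$ is bounded, Borel, nonnegative and nondecreasing. When $y\ge\mathbf 1$, every request fits. Comparison with (2) therefore gives, again by induction,

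$$f_t(y)\le J_t^{BP}(y)\qquad\text{for }y\ge0. \tag{11}$$

Let $U$ have a smooth density supported in $[0,1]^m$. Let $Z_1,\dots,Z_N$ be copies of $Z$, with all these vectors independent. Put

$$Y=(Nh+1)\mathbf 1+U+Z_1+\dots+Z_N,\qquad F_t(y)=E_Yf_t(y+Y).$$

Then $\mathbf 1\le Y\le s\mathbf 1$.

The function $g(y)=E_Uf_{t-1}(y+(Nh+1)\mathbf 1+U)$ belongs to $\mathcal G$, and $K^Ng=F_{t-1}$. For $y\ge0$, equations (7) and (10) give

$$K^N\Psi_tg(y)\le E_Y\Psi_tf_{t-1}(y+Y)=F_t(y)-F_{t-1}(y).$$

Lemma 4 now shows that, for every $y\ge0$ and every plan $q$ for period $t$,

$$F_t(y)\ge F_{t-1}(y)+\Gamma(F_{t-1},y,q)-\gamma E[rq]. \tag{12}$$

We claim that

$$F_t(\lambda y)\ge(1-\gamma)\lambda J_t(y)\qquad\text{for all }y\ge0. \tag{13}$$

This holds for $t=0$. Assume it for $t-1$. Let $u(r,a)\in\{0,1\}$ be the optimal decision in (1) at capacity $y$, so that $y-ua\ge0$. For the plan $q=1\{\tau<\lambda u\}$, integration over $\tau$ gives

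$$\Gamma(F_{t-1},\lambda y,q)=E\big[\lambda ru-F_{t-1}(\lambda y)+F_{t-1}(\lambda(y-ua))\big].$$

Applying (12) at $\lambda y$, we obtain

$$\begin{aligned}F_t(\lambda y)&\ge E\big[(1-\gamma)\lambda ru+F_{t-1}(\lambda(y-ua))\big]\\&\ge(1-\gamma)\lambda E\big[ru+J_{t-1}(y-ua)\big]=(1-\gamma)\lambda J_t(y).\end{aligned}$$

This proves (13). Finally, $x'\ge\lambda x+Y$, so (11) and the monotonicity of $f_k$ give

$$J_k^{BP}(x')\ge f_k(x')\ge F_k(\lambda x)\ge(1-\gamma)\lambda J_k(x).\qquad\square$$

The case $\lambda=1$ has a direct interpretation. For single-seat requests, (3) holds when capacity is measured in units of $\sqrt L$ seats. Hence $O(\sqrt L\log(1/\gamma)\log(L/\gamma))$ extra seats per leg allow bid prices to earn a fraction $1-\gamma$ of the original optimum, whatever the original capacities.

### 4.4. Near Optimality of Bid Prices

Taking $\lambda$ slightly below one makes room for the offset within the given capacity.

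**Theorem 1.** *There is an absolute constant $c$ with the following property. In every $(L,B)$-problem with $B\ge2$, requests independent across periods, and finite mean fares, some bid-price control has expected revenue at least*

$$\Big(1-c\,\frac{\sqrt L\,(\log B)^2}{B}\Big)J_k(x).$$

**Proof.** We show that $c=10^4$ suffices. If $L>B^2$ or $J_k(x)=0$, any control will do, so assume otherwise.

Multiply row $i$ of $A$ and the capacity $x^i$ by $B/(\sqrt L\,x^i)$. Every capacity becomes $B/\sqrt L$, and every entry of $A$ becomes at most $1/\sqrt L$. Thus (3) holds.

Take $\gamma=1/B$ in Proposition 2, and let $\lambda=1-s\sqrt L/B$. If $\lambda>0$, then $x=\lambda x+s\mathbf 1$, and the proposition gives

$$J_k^{BP}(x)\ge\Big(1-\frac{(s+1)\sqrt L}{B}\Big)J_k(x).$$

The same inequality is trivial if $\lambda\le0$.

Since $B\ge2$ and $L\le B^2$, we have $\lceil\log_2(2B)\rceil\le5\log B$ and $\log(144LB)\le11\log B$. Therefore

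$$s+1\le9020(\log B)^2+1<10^4(\log B)^2.$$

The supremum $J_k^{BP}(x)$ thus strictly exceeds the stated revenue, so some control earns at least that amount. □

In the scaling of Talluri and van Ryzin, each period is replaced by $\theta$ independent copies and the capacity becomes $\theta x$. Then $L$ is fixed and $B$ is proportional to $\theta$, which gives the following.

**Corollary 1.** *For any fixed problem of §1 with positive capacities and $J_k(x)>0$, the scaled problems satisfy*

$$\frac{J^{BP}_{\theta k}(\theta x)}{J_{\theta k}(\theta x)}\ge1-O\Big(\frac{(\log\theta)^2}{\theta}\Big).$$

*The implied constant depends only on $A$ and $x$.*

## 5. A Unified View of Short and Long Itineraries

When $L\ge B$, a simpler argument gives a better bound than Theorem 1. It is the standard one of reserving a safety margin (Hajiaghayi et al. 2007). We include it to cover arbitrary fare distributions under Definition 1.

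**Proposition 3.** *In every $(L,B)$-problem with $B\ge2$,*

$$J_k^{BP}(x)\ge\Big(1-\sqrt{3\log(LB)/B}-2/B\Big)J_k(x).$$

**Proof.** Let $q_t(r,a)$ be the probability that an optimal policy accepts in period $t$, given that period's request. Lemma 1 provides price rules $b_t$ with

$$\sum_tE[a_tb_t]\le x,\qquad\sum_tE[r_tb_t]\ge J_k(x).$$

Put $\alpha=\sqrt{3\log(LB)/B}$ and $\lambda=1-\alpha-1/B$. We may assume $\lambda>0$. Independently mark the request of period $t$ with probability $\lambda b_t(r_t,a_t)$, and accept every marked request that fits. Since $\lambda b_t$ is a price rule, induction using (2) shows that this policy earns at most $J_k^{BP}(x)$.

A marked request can fail to fit on leg $i$ only if marked requests in other periods ask for more than a fraction $1-1/B$ of that leg. This fraction is a sum of independent variables in $[0,1/B]$, with mean at most $\lambda$ and variance at most $1/B$. It is independent of the current request and its mark. Bernstein's inequality bounds the probability of failure on leg $i$ by $e^{-B\alpha^2/3}=1/(LB)$.

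Each marked request therefore fits with conditional probability at least $1-1/B$. The policy earns at least $\lambda(1-1/B)J_k(x)$, which proves the claim. □

Propositions 1 and 3 and Theorem 1 together determine the worst case up to logarithmic factors.

**Corollary 2.** *For integers $L,B\ge2$, let $\mathrm{Loss}(L,B)$ be the supremum of $1-J_k^{BP}(x)/J_k(x)$ over all $(L,B)$-problems of §1 with $J_k(x)>0$. There is an absolute constant $c$ such that*

$$\frac1{26}\,\frac{\sqrt{\min\{L,B\}}}{B}\le\mathrm{Loss}(L,B)\le c\,\frac{\sqrt{\min\{L,B\}}}{B}\,\big(\log(LB)\big)^2.$$

**Proof.** The lower bound is Proposition 1. The upper bound follows from Theorem 1 when $L\le B$, and from Proposition 3 when $L>B$. □

## 6. Conclusions

With independent requests and finite mean fares, the worst-case cost of additive thresholds is governed by the length of the itineraries and the capacity of the legs. For itineraries of bounded length it decays almost as fast as $1/B$, however large the network and however irregular the fares. Up to logarithmic factors, the square-root rate is the true worst case only when $L$ is at least of the order of $B$.

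Two questions remain open. The first is whether the factor $(\log B)^2$ can be removed. One logarithm comes from the number of exchanges and the other from the width of each offset. Our constant is also far too large to give numerical guarantees at the capacities of actual aircraft. The second is which classes of networks admit prices with a comparable guarantee that can be computed efficiently.
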